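# AVERAGING INSTEAD OF BRANCHING: EXACT RATES FOR A PARTICLE APPROXIMATION TO THE ZAKAI EQUATION ON THE TORUS

Claude

*Autonomous unpublished manuscript*

The branching approximation to the Zakai equation corrects its particles every $\delta$ units of time, and Crisan [*Ann. Probab.* **31** (2003) 693–718] showed that its mean square error is of order $1/(N\sqrt\delta)$. We study a correction that uses no randomness and keeps exactly $N$ particles: neighbouring Monte Carlo particles average their weights. For a Brownian signal with smooth drift on the $d$-dimensional torus, with smooth data and a positive initial density, we find the exact rate $c_r(t)/N$ as $N\to\infty$ with $N\delta^{d/2}\to0$. The constant comes from a kinetic equation with an explicit encounter rate $r$. For a nonconstant sensor and a positive test function, the relative constant passes from exponential to linear growth in $t$ at a finite value of $r$.

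*AMS 2020 subject classifications.* 60G35, 65C35, 60K35.

*Key words and phrases.* Zakai equation, particle filters, weight degeneracy, Rao–Blackwellization, kinetic limit.

**1. Introduction.** Consider a signal $X$ on the torus $\mathbb T=\mathbb R^d/\mathbb Z^d$ and an observation $Y$ in $\mathbb R^m$, given by

$$dX_t=f(X_t)\,dt+dB_t,\qquad dY_t=h(X_t)\,dt+dW_t, \tag{1}$$

where $B$ and $W$ are independent Brownian motions. We assume that $f$, $h$ and the test function $\varphi$ are smooth and that $X_0$ has a smooth positive density. Write $A=\frac12\Delta+f\cdot\nabla$, and let $\rho_t$ be the density of $X_t$. The unnormalized filter solves the Zakai equation

$$p_t(\varphi)=p_0(\varphi)+\int_0^tp_s(A\varphi)\,ds+\int_0^tp_s(h\varphi)\cdot dY_s. \tag{2}$$

Crisan [4] compared two approximations of $p_t$ under the reference measure $\tilde P$. The Monte Carlo approximation $\Theta_N$ attaches likelihood weights to $N$ independent copies $V_1,\dots,V_N$ of the signal. Its mean square error is $c_\Theta(t)/N$, but its weights degenerate as $t$ grows. The approximation $U_N$ of Crisan, Gaines and Lyons [5] replaces the weights by random numbers of offspring every $\delta$ units of time. As $\delta\to0$ and $N\sqrt\delta\to\infty$, its error at branching times satisfies

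$$N\sqrt\delta\,\tilde E\big[((U_N(t),\varphi)-p_t(\varphi))^2\big]\to c(t). \tag{3}$$

The loss of order is caused by the randomness of the corrections. The last variant described in [4] avoids this randomness by splitting a particle when its weight reaches 2, but it never removes a particle. This suggests a question. *Can the degeneracy of $\Theta_N$ be cured by a correction that adds no randomness and leaves the number of particles fixed?*

We show that it can. Suppose that in one step particles $i$ and $j$ move from $x_i,x_j$ to $y_i,y_j$, and let $q$ be the transition density over time $\delta$. Someone who sees these positions without labels assigns probability

$$a^{ij}=\frac{q(x_i,y_j)q(x_j,y_i)}{q(x_i,y_i)q(x_j,y_j)+q(x_i,y_j)q(x_j,y_i)} \tag{4}$$

to the wrong pairing. We let mutual nearest neighbours exchange this fraction of their weights. The result, $\hat\Theta_N$, is a conditional expectation of $\Theta_N$, so it is unbiased and its mean square error is never larger.

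To state its exact rate, put

$$\kappa=1\ \ (d=1),\qquad \kappa=1/\log(1/\delta)\ \ (d=2),\qquad \kappa=\delta^{d/2-1}\ \ (d\ge3), \tag{5}$$

and suppose that

$$N\to\infty,\qquad N\delta^{d/2}\to0,\qquad N\kappa\to\lambda\in[0,\infty]. \tag{6}$$

Let $r=\mathfrak c_d\lambda$, where $\mathfrak c_d$ is given in (15). We prove that $N$ times the mean square error of $\hat\Theta_N$ converges to

$$c_r(t)=\tilde E\big[p_0(\psi_0^2)-p_0(\psi_0)^2\big]+\int_0^t\!\!\int_{\mathbb T}\mu^r_s(x)\,\tilde E|\nabla\psi_s(x)|^2\,dx\,ds .$$

Here $\psi$ solves the backward equation dual to (2), and

$$\partial_s\mu^r_s=A^*\mu^r_s+(|h|^2-r\rho_s)\mu^r_s+r\,\tilde E[p_s^2],\qquad\mu^r_0=\rho_0, \tag{7}$$

where $p_s$ also denotes the density of $p_s$. For $r=\infty$ we set $\mu_s^\infty=\tilde E[p_s^2]/\rho_s$. The value $r=0$ gives $c_0=c_\Theta$. Averaging over all $N!$ matchings at each step gives the same limit, so pairs already extract the whole gain.

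We then let $t\to\infty$ in this constant, for nonconstant $h$ and positive $\varphi$. There is a threshold $r_*\in(0,\infty)$ such that $c_r(t)/\tilde E[p_t(\varphi)^2]$ grows exponentially for $r<r_*$, like $t^2$ for $r=r_*$, and like $t$ for $r>r_*$. *A finite rate of encounters therefore removes the exponential degeneracy of the constant.* It takes $N$ of order $\delta^{1-d/2}$ when $d\ge3$, $N$ of order $\log(1/\delta)$ when $d=2$, and only $N\to\infty$ when $d=1$. For $d\le3$ this includes regimes with $N\sqrt\delta$ bounded, in which $U_N$ does not converge to $p_t$ ([4], Remark 1).

Several earlier methods average over possible ancestors, notably the stochastic mesh [1] and the marginal particle filter [11]. The limit theorems for the latter [6] concern a fixed time step and retain resampling. With the signal dynamics as proposal, that filter reduces to the bootstrap filter. Other treatments of frequent corrections [3, 8] redesign the random branching. The conditional law of a matching given two unlabelled samples is used in particle tracking [2]. Harchaoui, Liu and Pal [10] found the asymptotics of the corresponding conditional expectation for one step of fixed length. Here the number of steps diverges, and the gain builds up through rare encounters. The scale $N\delta^{d/2-1}$ also appears in a tracking conjecture of Kunisky and Niles-Weed ([12], Conjecture 1.5). It is the Boltzmann–Grad scale for Brownian particles [9, 13, 17]. From that theory we borrow the idea of expanding in binary encounters.

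Section 2 fixes the notation. Section 3 constructs the approximation and reduces its error to the second moment of one weight. Section 4 contains the exact rate, and Section 5 the growth in time.

**2. Filtering framework.** On $\mathbb T$, $y-x$ denotes a shortest representative of the difference. Let $q_s$ be the transition density of the signal and $P_s$ its semigroup. We use two standard estimates ([7], Chapter 1). For $s$ in a bounded interval,

$$q_s(x,y)\le Cs^{-d/2}e^{-|x-y|^2/(Cs)}. \tag{8}$$

As $s\to0$, uniformly in $x$ and locally uniformly in $\zeta\in\mathbb R^d$,

$$s^{d/2}q_s(x,x+\sqrt s\,\zeta)\to(2\pi)^{-d/2}e^{-|\zeta|^2/2}. \tag{9}$$

Also, $C^{-1}\le\rho_s\le C$ for all $s\ge0$, and $\rho_s$ converges uniformly and exponentially fast to the invariant density $\rho_*$.

Under $\tilde P$, $Y$ is a Brownian motion independent of the signal and of its copies. Let $\mathcal Y$ be the $\sigma$-field of $Y$. For a copy $V$ of the signal, driven by $B$, put

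$$\xi_s(V)=\exp\Big(\int_0^sh(V)\cdot dY-\tfrac12\int_0^s|h(V)|^2\,du\Big).$$

Then $p_t(\varphi)=\tilde E[\varphi(V(t))\xi_t\mid\mathcal Y]$ and $\Theta_N(t)=N^{-1}\sum_i\xi_t(V_i)\delta_{V_i(t)}$. For fixed $t$, the function

$$\psi_s(x)=\tilde E[\varphi(V(t))\xi_t/\xi_s\mid V(s)=x,\ \mathcal Y]$$

is smooth in $x$ and depends only on the increments of $Y$ after time $s$. By [4], Lemma 7,

$$\varphi(V(t))\xi_t=\psi_0(V(0))+\int_0^t\xi_s\nabla\psi_s(V(s))\cdot dB_s. \tag{10}$$

For almost every fixed path $Y$, this is an Itô representation with respect to $B$.

We write $E$ for expectation over the particles alone and $\mathcal F_s$ for their filtration. The symbol $\|\cdot\|$ denotes the norm of $L^2$ for this expectation. Until Section 5, constants may depend on $t$.

**3. Averaging particle system.** Let $\delta=t/n$ and $t_k=k\delta$. When discussing step $k$, we write $x_i=V_i(t_k)$, $y_i=V_i(t_{k+1})$ and $q=q_\delta$, and we denote (4) by $a_k^{ij}$.

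The *snapshot* $\mathcal S_k$ is the unordered set $\{x_1,\dots,x_N\}$, and $\sigma_k:\mathcal S_k\to\mathcal S_{k+1}$ is the matching $x_i\mapsto y_i$. Two points of a snapshot are *partners* if each is the nearest neighbour of the other. We divide each snapshot into cells by one of two rules.

(a) *Pair rule.* Each pair of partners is a cell, and every other point is a cell by itself.

(b) *Full rule.* The whole snapshot is one cell.

Let $\mathcal G$ be generated by the snapshots and by the sets $\sigma_k(K)$, where $K$ runs over the cells of $\mathcal S_k$ and $k<n$. We define

$$\hat\Theta_N(t)=\tilde E[\Theta_N(t)\mid\mathcal G\vee\mathcal Y].$$

All the results below apply to both rules unless stated otherwise.

The joint density of the positions is $\prod_i\rho_0(V_i(0))\prod_k\prod_iq(x_i,y_i)$. Hence, given $\mathcal G$, the restrictions of the $\sigma_k$ to the cells are independent, with laws proportional to $\prod_{x\in K}q(x,\sigma x)$. Given these restrictions as well, the pieces of trajectory between grid times are independent bridges.

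Let $\Pi_k(i,j)$ be the probability, under this conditional law, of matching the point $x_i$ to the point $y_j$. The matrix $\Pi_k$ is doubly stochastic. Under the pair rule it equals the identity except at partners, where $\Pi_k(i,j)=a_k^{ij}$ and $\Pi_k(i,i)=1-a_k^{ij}$.

PROPOSITION 1. *Put $\Lambda_k(x,y)=\tilde E[\xi_{t_{k+1}}/\xi_{t_k}\mid V(t_k)=x,V(t_{k+1})=y,\mathcal Y]$. Then $\hat\Theta_N(t)=N^{-1}\sum_jw_t(j)\delta_{V_j(t)}$, where $w_0=1$ and*

$$w_{t_{k+1}}(j)=\sum_iw_{t_k}(i)\,\Pi_k(i,j)\,\Lambda_k(x_i,y_j). \tag{11}$$

*For all $N$ and $\delta$, we have $\tilde E[\hat\Theta_N(t)\mid\mathcal Y]=p_t$, and the mean square error is at most $c_\Theta(t)/N$.*

PROOF. Given $\mathcal G$, the trajectory through $y_j$ comes from $x_i$ with probability $\Pi_k(i,j)$. Its earlier part is then independent of the bridge from $x_i$ to $y_j$. This gives (11). The rest follows from the tower property and Jensen's inequality. □

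It is convenient to consider more general weights. Let $\alpha$ be a bounded functional of a trajectory up to a grid time $s=t_k$. For $x\in\mathcal S_k$, let $w_s^\alpha[x]$ be the conditional expectation, given $\mathcal G$, of $\alpha$ evaluated on the trajectory through $x$. Put $w_s^\alpha(i)=w_s^\alpha[V_i(s)]$. These weights are $\mathcal F_s$-measurable and bounded by $\sup|\alpha|$. At later times they are simply averaged:

$$w^\alpha_{t_{l+1}}(j)=\sum_iw^\alpha_{t_l}(i)\,\Pi_l(i,j),\qquad l\ge k. \tag{12}$$

By exchangeability, every bounded $\mathcal G$-measurable random function $G$ on $\mathbb T$ satisfies

$$E[w_s^\alpha(1)G(V_1(s))]=E[\alpha(V_1)G(V_1(s))]. \tag{13}$$

For a centred square-integrable functional $F$ of one trajectory, put

$$\hat S_N(F)=E\Big[N^{-1/2}\sum_iF(V_i)\,\Big|\,\mathcal G\Big].$$

Then $\|\hat S_N(F)\|\le\|F\|$.

PROPOSITION 2. *Let $F_n=F_0(V(0))+\sum_{k<n}\beta_k\cdot(B_{t_{k+1}}-B_{t_k})$, where $F_0(V(0))$ is centred and square-integrable, and the $\beta_k$ are functions of $V(t_0),\dots,V(t_k)$, bounded uniformly in $k$ and $n$. If $N\delta^{d/2}\to0$, then*

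$$\|\hat S_N(F_n)\|^2=\|F_0(V(0))\|^2+\delta\sum_{k<n}E|w^{\beta_k}_{t_k}(1)|^2+o(1). \tag{14}$$

PROOF. Write $\Delta B_i$ for the Brownian increment of particle $i$ at step $k$, and $w=w_{t_k}^{\beta_k}$. Put

$$M_k=N^{-1/2}\sum_iw(i)\cdot\Delta B_i .$$

By the conditional independence described above, the $k$th term of $F_n$ contributes $E[M_k\mid\mathcal G]$ to $\hat S_N(F_n)$. This variable is $\mathcal F_{t_{k+1}}$-measurable, and $E[M_k\mid\mathcal F_{t_k}]=0$. The contributions are therefore orthogonal to each other and to the initial term, which is $\mathcal G$-measurable. Since $\|M_k\|^2=\delta E|w(1)|^2$, it suffices to approximate $M_k$ within $o(\sqrt\delta)$, uniformly in $k$, by a $\mathcal G$-measurable variable.

Let $\hat x(y)$ be the point of $\mathcal S_k$ nearest to $y$. Put $G(y)=w[\hat x(y)]\cdot(y-\hat x(y))$ and

$$M_k'=N^{-1/2}\sum_i\Big(G(y_i)-\int q(x_i,y)G(y)\,dy\Big).$$

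This variable is $\mathcal G$-measurable. Given $\mathcal F_{t_k}$, the summands of $M'_k-M_k$ are independent and centred. Also $|G(y_1)|\le C|y_1-x_1|$ and $\|y_1-x_1-\Delta B_1\|\le C\delta$. Thus

$$\|M_k'-M_k\|^2\le E|G(y_1)-w(1)\cdot\Delta B_1|^2\le C\delta^2+C\delta\,P(\hat x(y_1)\ne x_1)^{1/2}.$$

The last probability is at most $CN\,E|y_1-x_1|^d\le CN\delta^{d/2}$. □

**4. Exact rate of convergence.** We first define the encounter constant. Let $Z$ be a random walk in $\mathbb R^d$ with $N(0,2I)$ increments, started at $\zeta$. It describes the difference of two nearby particles in units of $\sqrt\delta$. Put $\mathfrak c_1=1$, $\mathfrak c_2=2\pi$ and, for $d\ge3$,

$$\mathfrak c_d=\frac12\int_{\mathbb R^d}E_\zeta\Big[\operatorname{sech}^2\Big(\frac{Z_0\cdot Z_1}2\Big)\prod_{l\ge1}\tanh^2\Big(\frac{Z_l\cdot Z_{l+1}}2\Big)\Big]\,d\zeta. \tag{15}$$

The integral is finite because the expectation has Gaussian decay in $\zeta$. It is positive because $\sum_lE_\zeta\operatorname{sech}^2(Z_l\cdot Z_{l+1}/2)\le C\sum_ll^{-d/2}<\infty$, so that the product is almost surely positive.

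In Lemmas 3 and 4 and Proposition 5, we assume (6) with $\lambda<\infty$. This forces $d\ge2$. Fixed times are rounded down to the grid without further mention. Put $R=\sqrt\delta\log(1/\delta)$, and call a quantity *negligible* if it is $O(\delta^p)$ for every $p$. By (8), the probability that some particle moves farther than $R$ in some step is negligible.

Fix an interval $[u,u+\varepsilon]$ with $\varepsilon\le1$, and number its steps $0,\dots,L-1$. Given the trajectories, declare each pair $\{i,j\}$ *switched* at step $k$ with probability $a_k^{ij}$, independently over pairs and steps. The conditional probabilities of at least one switch, and of an odd number of switches, are

$$e^{ij}=1-\prod_{k<L}(1-a_k^{ij}),\qquad b^{ij}=\frac12\Big(1-\prod_{k<L}(1-2a_k^{ij})\Big).$$

Let $E_{x,x'}$ denote expectation with particles 1 and 2 at $x$ and $x'$ at time $u$. Put

$$K_\varepsilon(x,x')=\int_0^\varepsilon\!\!\int q_s(x,z)q_s(x',z)\,dz\,ds.$$

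LEMMA 3. (i) *$N\,E_{x,x'}[b^{12}]\to rK_\varepsilon(x,x')$ in $L^1(\mathbb T^2)$.*

(ii) *$\limsup N^2E[e^{12}e^{13}]\le C\varepsilon^2$, with $C$ independent of $u$ and $\varepsilon$.*

PROOF. Write $a_k=a_k^{12}$, $\tau_k=1-2a_k$ and $\nu_k=1-\tau_k^2$. The inequality $vv'/(v+v')\le\sqrt{vv'}$ and (8) give

$$E[a_k\mid x_1,x_2]\le\Big(\int\sqrt{q(x_1,y)q(x_2,y)}\,dy\Big)^2\le Ce^{-|x_1-x_2|^2/(C\delta)}. \tag{16}$$

Since $\nu_k\le4a_k$, it follows that, from any starting points,

$$E_{x,x'}\nu_l\le Cl^{-d/2},\qquad l\ge1,\ l\delta\le 3. \tag{17}$$

Condition on the unordered pairs of positions of particles 1 and 2 at all grid times. The $\tau_k$ are then independent, and $\tau_k=\pm|\tau_k|$ with probabilities $(1\pm|\tau_k|)/2$. Hence $E_{x,x'}\prod\tau_k=E_{x,x'}\prod\tau_k^2$, an instance of Nishimori's identity [14]. Therefore

$$2E_{x,x'}b^{12}=E_{x,x'}\Big[1-\prod_{k<L}(1-\nu_k)\Big]=\sum_{k<L}E_{x,x'}\Big[\nu_k\prod_{k<l<L}(1-\nu_l)\Big].$$

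We use the following observation. Suppose that $0\le\Phi_k(z,z')\le Ce^{-|z-z'|^2/(C\delta)}$ and that $\delta^{-d/2}\int\Phi_k(z,z')\,dz'\to c$, uniformly in $z$ and in $k$ with $k\delta$ in compact subsets of $(0,\varepsilon)$. Then

$$\delta^{1-d/2}\sum_{k<L}\iint q_{k\delta}(x,z)q_{k\delta}(x',z')\Phi_k(z,z')\,dz\,dz'\to cK_\varepsilon(x,x')\quad\text{in }L^1. \tag{18}$$

Indeed, the terms with $k\delta\notin[\eta,\varepsilon-\eta]$ contribute $O(\eta)$ in $L^1$. In the remaining terms the kernels are uniformly continuous. The same conclusion holds with $L+o(1/\delta)$ terms.

*The case $d\ge3$.* Take $\Phi_k(z,z')=E_{z,z'}[\nu_0\prod_{0<l<L-k}(1-\nu_l)]$. By (17), stopping the product after $M$ factors changes $\Phi_k$ by at most $CM^{1-d/2}$. Let $z-z'=\sqrt\delta\,\zeta$. By (9), any fixed number of steps of $(V_1-V_2)/\sqrt\delta$ converge in law to those of $Z$, jointly with the convergence of $\tau_l$ to $\tanh(Z_l\cdot Z_{l+1}/2)$. This is uniform in $z$. By (16) and dominated convergence, (18) applies with $c=2\mathfrak c_d$. This proves (i).

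*The case $d=2$.* Given the trajectories, mark step $k$ with probability $\nu_k$, independently. Then $2E_{x,x'}b^{12}$ is the probability $H(x,x')$ of at least one mark. Put

$$\nu_*=\int E_\zeta\operatorname{sech}^2(Z_0\cdot Z_1/2)\,d\zeta\in(0,\infty),\qquad L'=\lfloor1/(\delta\log(1/\delta))\rfloor.$$

By (18), the expected numbers of marks in $L$ steps and in $L+L'$ steps both converge to $\nu_*K_\varepsilon$ in $L^1$.

Now start from points $z,z'$ with $|z-z'|\le3R$. By (8), (9) and (16), $l\,E_{z,z'}\nu_l\to\nu_*/(4\pi)$ uniformly for $\log^3(1/\delta)\le l\le L'$. The factor $1/(4\pi)$ is the integral of the squared standard Gaussian density. Using (17) for the other values of $l$, we obtain, uniformly for $L'\le j\le2/\delta$,

$$\sum_{l<j}E_{z,z'}\nu_l=\Big(\frac{\nu_*}{4\pi}+o(1)\Big)\log(1/\delta). \tag{19}$$

By (16), outside an event of negligible probability the two particles are within $3R$ of each other at the end of any marked step. Apply the Markov property after the first mark. Up to negligible errors, $H$ times the right-hand side of (19) is at least the expected number of marks in $L$ steps. It is also at most the expected number in $L+L'$ steps. The $o(1)$ terms in these two bounds may differ. Hence $\log(1/\delta)H\to4\pi K_\varepsilon$ in $L^1$, which proves (i).

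For (ii), start one particle anywhere and a second independently with density at most $C$. Then $Ea_k\le C\delta^{d/2}$ by (16), and

$$P(\text{the pair is switched within }L\text{ steps})\le C(\varepsilon+o(1))\kappa. \tag{20}$$

For $d\ge3$ this is a union bound. For $d=2$, apply (19) after the first switch, and note that the expected number of marks in $L+L'$ steps is at most $C(\varepsilon+o(1))$.

The quantity $E[e^{12}e^{13}]$ is the probability that both $\{1,2\}$ and $\{1,3\}$ are switched. The probability that they are switched at a common step is at most $CLR^{2d}$ plus a negligible term, and this is $o(\kappa^2)$. Otherwise we may suppose that $\{1,2\}$ is switched first. At the end of its first switch, particle 3 has bounded density conditionally on the history of that pair. Two applications of (20) finish the proof. □

LEMMA 4. *Let $\alpha$ be a bounded functional of the trajectory up to time $u$, and write $w=w^\alpha$. Then*

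$$\limsup E\Big|w_{u+\varepsilon}(1)-w_u(1)-\sum_{j\ne1}b^{1j}\big(w_u(j)-w_u(1)\big)\Big|\le C\varepsilon^2\sup|\alpha|.$$

PROOF. Assume that $|\alpha|\le1$. At step $k$, transpose each switched pair that is disjoint from the other pairs switched at that step. Let $\tilde\Pi_k$ be the conditional expectation of the resulting permutation matrix, given the trajectories. We claim that, uniformly in $k$,

$$E\sum_j|\Pi_k(1,j)-\tilde\Pi_k(1,j)|=o(\delta). \tag{21}$$

Join $i$ to $j$ when $|x_i-x_j|\le2R$, and let $K$ be the component of 1. Then $P(|K|\ge3)\le C(NR^d)^2=o(\delta)$. On $\{|K|\le2\}$ we compare both rows with a two-particle row. If $K=\{1\}$, this is the unit row. If $K=\{1,j\}$, it has the entries $1-a_k^{1j}$ and $a_k^{1j}$.

By (16), switches of pairs that are not joined have negligible total probability. This gives the comparison for $\tilde\Pi_k$.

For $\Pi_k$, note that $K$ lies within one cell, since a component of size two consists of partners. Let $\sigma'$ be a conditionally independent copy of $\sigma_k$ given $\mathcal G$. Outside an event of negligible probability, both matchings move every point by at most $R$. In that case $\sigma'$ maps $\{x_i:i\in K\}$ onto $\{y_i:i\in K\}$. Conditionally on the trajectories and on this last property, the restriction of $\sigma'$ has exactly the two-particle law. This proves (21).

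Doubly stochastic matrices contract $\ell^1$. By (21) and exchangeability, replacing every $\Pi_k$ by $\tilde\Pi_k$ in (12) therefore changes $w_{u+\varepsilon}(1)$ by $o(1)$ in $L^1$. After this replacement, $w_{u+\varepsilon}(1)$ is the conditional mean of the value carried to particle 1 by the random transpositions.

Consider the graph of all pairs switched during the interval. If the component of 1 has at most two vertices, the value carried to particle 1 is

$$w_u(1)+\sum_{j\neq1}\mathbf 1\{\{1,j\}\text{ is switched an odd number of times}\}\,(w_u(j)-w_u(1)).$$

In general, it differs from this expression by at most a constant times the number of two-edge paths containing 1. The mean of that number is at most $CN^2E[e^{12}e^{13}]$. Lemma 3(ii) applies. □

We can now compute the second moment of a weight. For a trajectory $V$, write

$$\mathcal E_{u,s}=\exp\Big(-r\int_u^s\rho_{u'}(V(u'))\,du'\Big),\qquad\mathcal V_{u,s}=\sigma(V(u'):u\le u'\le s).$$

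For square-integrable functionals $\alpha,\alpha'$ of $V$ on $[0,s]$, put

$$\mathcal D_s^r(\alpha,\alpha')=E[\alpha\alpha'\mathcal E_{0,s}]+\int_0^sE\big[E[\alpha\mid\mathcal V_{u,s}]\,E[\alpha'\mid\mathcal V_{u,s}]\;r\rho_u(V(u))\,\mathcal E_{u,s}\big]\,du \tag{22}$$

when $r<\infty$, and $\mathcal D_s^\infty(\alpha,\alpha')=E[E[\alpha\mid V(s)]\,E[\alpha'\mid V(s)]]$. Thus, looking back from time $s$, the trajectory is forgotten at rate $r\rho$. Jensen's inequality gives $0\le\mathcal D^r_s(\alpha,\alpha)\le\|\alpha\|^2$.

A *product functional* has the form $\alpha=\prod_lg_l(V(s_l))$, with finitely many smooth $g_l$ and distinct times $s_l<s$. We write $\alpha_u$ for the product of the factors with $s_l\le u$, and $p_u^\alpha$ for the density of $E[\alpha_u;V(u)\in dx]$. This density is smooth in $x$, uniformly in $u$, and Lipschitz in $u$ between the times $s_l$.

PROPOSITION 5. *Assume (6) with $\lambda<\infty$. For product functionals $\alpha,\alpha'$,*

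$$E[w_s^\alpha(1)w_s^{\alpha'}(1)]\to\mathcal D_s^r(\alpha,\alpha').$$

PROOF. We may take the same times $s_l$ for both functionals. Put

$$\mu_u^N(\phi)=E[w_u^{\alpha_u}(1)\,\alpha'_u(V_1)\,\phi(V_1(u))],$$

$$\phi_u(x)=E\Big[\mathcal E_{u,s}\prod_{s_l>u}(g_lg_l')(V(s_l))\,\Big|\,V(u)=x\Big].$$

By (13), the quantity we want is $\mu_s^N(\phi_s)$. Moreover, $\mu^N_0(\phi_0)=E[\alpha\alpha'\mathcal E_{0,s}]$.

Take a partition of $[0,s]$ containing the $s_l$, and let $[u,u+\varepsilon]$ be one of its intervals. Let $\phi$ be the left limit of $u'\mapsto\phi_{u'}$ at $u+\varepsilon$, and write $w=w^{\alpha_u}$. Then

$$\mu^N_{u+\varepsilon}(\phi_{u+\varepsilon})=E[w_{u+\varepsilon}(1)\alpha'_u(V_1)\phi(V_1(u+\varepsilon))].$$

By Lemma 4 and exchangeability, this equals

$$\mu_u^N(P_\varepsilon\phi)+(N-1)E\big[b^{12}(w_u(2)-w_u(1))\alpha_u'(V_1)\phi(V_1(u+\varepsilon))\big]+O(\varepsilon^2)+o(1).$$

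Since $b^{12}\le e^{12}$ and $\|E[e^{12}\mid V_1]\|^2=E[e^{12}e^{13}]$, the Cauchy–Schwarz inequality and Lemma 3(ii) allow us to replace $V_1(u+\varepsilon)$ by $V_1(u)$. The cost is $O(\varepsilon^{3/2})+o(1)$. Now condition on $\mathcal F_u$. By Lemma 3(i), we may replace $(N-1)b^{12}$ by $rK_\varepsilon(V_1(u),V_2(u))$.

For every continuous $g$, the law of large numbers and the contraction property of conditional expectation give

$$\frac1N\sum_jg(V_j(u))\to\int g\rho_u,\qquad\frac1N\sum_jw_u(j)g(V_j(u))\to\int g\,p_u^\alpha\qquad\text{in }L^2.$$

Approximate $K_\varepsilon$ in $L^1$ by finite sums of products of continuous functions, and average over the index of the second particle. The interaction term becomes

$$r\int p_u^{\alpha'}\phi\,K_\varepsilon p^\alpha_u\;-\;r\,\mu_u^N(\phi\,K_\varepsilon\rho_u)+O(\varepsilon^{3/2})+o(1),$$

where $K_\varepsilon$ acts as an integral operator. For smooth $g$, we have $K_\varepsilon g=\int_0^\varepsilon P_{s'}P_{s'}^*g\,ds'=\varepsilon g+O(\varepsilon^2)$. Also $\phi=\phi_u+O(\varepsilon)$ and $P_\varepsilon\phi=\phi_u+r\varepsilon\rho_u\phi_u+O(\varepsilon^2)$. The terms involving $\mu^N_u(\rho_u\phi_u)$ cancel, leaving

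$$\mu^N_{u+\varepsilon}(\phi_{u+\varepsilon})-\mu_u^N(\phi_u)=r\varepsilon\int p_u^\alpha p_u^{\alpha'}\phi_u+O(\varepsilon^{3/2})+o(1). \tag{23}$$

Sum (23) over the partition, let $N\to\infty$, and then let the mesh tend to zero. The limit is

$$E[\alpha\alpha'\mathcal E_{0,s}]+r\int_0^s\!\!\int p_u^\alpha p_u^{\alpha'}\phi_u\,dx\,du.$$

This is (22), because $E[\alpha\mid\mathcal V_{u,s}]=(p_u^\alpha/\rho_u)(V(u))\prod_{s_l>u}g_l(V(s_l))$. □

When $\lambda=\infty$, a particle has many encounters in every interval and the binary expansion is unavailable. We use an exact symmetry instead.

PROPOSITION 6. *Assume (6) with $\lambda=\infty$, in any dimension $d\ge1$. For product functionals $\alpha,\alpha'$,*

$$E[w_s^\alpha(1)w_s^{\alpha'}(1)]\to\mathcal D_s^\infty(\alpha,\alpha').$$

PROOF. Choose $\varepsilon$ so small that all the $s_l$ are below $s-\varepsilon$. Let $I$ be the set of steps in $[s-\varepsilon,s]$. For $k\in I$, put $\bar t_k=t_k+\delta/2$ and

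$$\eta_k^i(z)=\frac{q_{\delta/2}(x_i,z)q_{\delta/2}(z,y_i)}{q(x_i,y_i)},\qquad\ell_k^{ij}=\int\frac{\eta_k^i(z)\eta_k^j(z)}{\rho_{\bar t_k}(z)}\,dz.$$

Thus $\eta_k^i$ is the density of the midpoint of the bridge of particle $i$, and $E[\ell_k^{12}\mid V_1]=1$.

Exchange the positions of particles 1 and 2 at all grid times up to and including $t_k$. The joint density of the positions, multiplied by $\ell_k^{12}$, is invariant under this map. If the two particles are partners at step $k$, the map leaves $w_s^{\alpha'}(1)$ unchanged. It reverses the sign of $\alpha(V_1)-\alpha(V_2)$. Hence

$$E\big[w_s^{\alpha'}(1)\,\ell_k^{12}\,(\alpha(V_1)-\alpha(V_2));\ 1\text{ and }2\text{ are partners at step }k\big]=0. \tag{24}$$

If they are not partners, another particle lies within $2|x_1-x_2|$ of $x_1$. By (8), the expectation of $\ell_k^{12}$ on that event is at most

$$CN\,E[\ell_k^{12}|x_1-x_2|^d]\le CN\delta^{d/2}.$$

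Put $T_j=|I|^{-1}\sum_{k\in I}\ell_k^{1j}(\alpha(V_1)-\alpha(V_j))$. By (24) and exchangeability,

$$E\Big[w_s^{\alpha'}(1)\,\frac1{N-1}\sum_{j\ge2}T_j\Big]\to0.$$

Given $V_1$, the $T_j$ are independent and identically distributed. We bound their second moment. For $k'>k$, (8) gives $E[\ell^{12}_{k'}\mid\mathcal F_{t_{k+1}}]\le C((k'-k)\delta)^{-d/2}$. For the diagonal terms, $\ell_k^{12}\le C\sup_z\eta_k^1(z)$, so

$$E[(\ell_k^{12})^2]\le C\,E\sup_z\eta_k^1(z)\le C\iint\sup_zq_{\delta/2}(x,z)q_{\delta/2}(z,y)\,dx\,dy\le C\delta^{-d/2}.$$

It follows that

$$E[T_2^2]\le C|I|^{-1}\delta^{-d/2}\sum_{j=1}^nj^{-d/2}\le C/(\varepsilon\kappa).$$

Since $N\kappa\to\infty$, we may replace the average of the $T_j$ by $E[T_2\mid V_1]$. With $v_u=p_u^\alpha/\rho_u$, this conditional mean is

$$\alpha(V_1)-|I|^{-1}\sum_{k\in I}\int\eta_k^1(z)\,v_{\bar t_k}(z)\,dz.$$

It lies within $C\sqrt\varepsilon+o(1)$ of $\alpha(V_1)-v_s(V_1(s))$ in $L^2$. Letting $\varepsilon\to0$ after $N\to\infty$, we get

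$$E[w_s^{\alpha'}(1)(\alpha(V_1)-v_s(V_1(s)))]\to0.$$

Applying (13) to each of the two terms proves the claim. □

THEOREM 7. *Assume (6), and let $r=\mathfrak c_d\lambda$. Let $F=F_0(V(0))+\int_0^t\beta_s\cdot dB_s$ be the Itô representation of a centred square-integrable functional of the signal. Then*

$$\|\hat S_N(F)\|^2\to\|F_0(V(0))\|^2+\int_0^t\sum_{i=1}^d\mathcal D_s^r(\beta^i_s,\beta^i_s)\,ds.$$

PROOF. Both sides are nonnegative quadratic forms bounded by $\|F\|^2$, so it suffices to treat a dense subspace. Take the coordinates of $\beta$ to be finite linear combinations of processes $\alpha\mathbf 1_{(s',s'']}$, where $\alpha$ is a product functional with times at most $s'$. Rounding the times to the grid gives functionals $F_n\to F$ in $L^2$ to which Proposition 2 applies. By Propositions 5 and 6 and bounded convergence, the sum in (14) tends to the stated integral. □

We now return to the filtering problem.

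THEOREM 8. *For the model (1), with smooth data and a positive initial density, assume (6) and let $r=\mathfrak c_d\lambda$. Then, for both the pair rule and the full rule,*

$$\begin{aligned}\lim N\,\tilde E\big[((\hat\Theta_N(t),\varphi)-p_t(\varphi))^2\big]=c_r(t)&=\tilde E\big[p_0(\psi_0^2)-p_0(\psi_0)^2\big]\\&\quad+\int_0^t\!\!\int\mu_s^r(x)\,\tilde E|\nabla\psi_s(x)|^2\,dx\,ds,\end{aligned}\tag{25}$$

*where $\mu^r$ solves (7) if $r<\infty$, and $\mu_s^\infty=\tilde E[p_s^2]/\rho_s$.*

PROOF. Fix $Y$ and apply Theorem 7 to $F=\varphi(V(t))\xi_t-p_t(\varphi)$. By (10), $\beta_s=\xi_s\nabla\psi_s(V(s))$. The bound $\|\hat S_N(F)\|\le\|F\|$ allows us to integrate the limit over $Y$.

Put $v_u=p_u/\rho_u$. The Markov property gives, for fixed $Y$,

$$E[\beta_s\mid\mathcal V_{u,s}]=v_u(V(u))\,\frac{\xi_s}{\xi_u}\,\nabla\psi_s(V(s)).$$

Given $V$, the three factors depend on increments of $Y$ over disjoint intervals. The second moment of the middle factor is $\exp\int_u^s|h(V)|^2$.

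Put $\Gamma_s=\tilde E|\nabla\psi_s|^2$, and let $Q_{u,s}$ be the Feynman–Kac propagator of $A+|h|^2-r\rho$. For $r<\infty$, the expectation over $Y$ of $\sum_i\mathcal D^r_s(\beta_s^i,\beta_s^i)$ is then

$$\int\rho_0\,Q_{0,s}\Gamma_s\,dx+r\int_0^s\!\!\int\tilde E[p_u^2]\,Q_{u,s}\Gamma_s\,dx\,du.$$

By Duhamel's formula for (7), this is $\int\mu_s^r\Gamma_s\,dx$. For $r=\infty$, the expectation is $\int\rho_s\tilde E[v_s^2]\Gamma_s\,dx=\int\mu_s^\infty\Gamma_s\,dx$. □

COROLLARY 9. *The map $r\mapsto c_r(t)$ is continuous and nonincreasing on $[0,\infty]$, and $c_0=c_\Theta$. It is strictly decreasing if $h$ and $\varphi$ are nonconstant.*

PROOF. The identity $c_0=c_\Theta$ is (58) of [4]. The function $v=p/\rho$ solves

$$dv=\big(\tfrac12\Delta v+(\nabla\log\rho-f)\cdot\nabla v\big)\,ds+v\,h\cdot dY.$$

Apply Itô's formula to $\rho v^2$ and subtract the expectation of the result from (7). We find that $D=\mu^r-\mu^\infty$ satisfies

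$$\partial_sD=A^*D+(|h|^2-r\rho)D+\rho\,\tilde E|\nabla v|^2,\qquad D_0=0.$$

By the Feynman–Kac formula, $D$ is nonnegative and decreases continuously to zero as $r\to\infty$.

If $h$ is nonconstant, the source term cannot vanish on an initial time interval. Otherwise $v$, and hence its noise coefficient $vh$, would be constant in space there. So $D_s$ is everywhere strictly decreasing in $r$ for $s>0$. Finally, $\Gamma_s\ge|\nabla P_{t-s}\varphi|^2$, which is not identically zero for $s$ near $t$ if $\varphi$ is nonconstant. □

The restriction $N\delta^{d/2}\to0$ can be removed by a small change in the algorithm.

COROLLARY 10. *Suppose only that $\delta\to0$ and $N\kappa\to\infty$. Put $N'=\min(N,\lceil(\kappa\delta^{d/2})^{-1/2}\rceil)$. Divide the particles into fixed groups with sizes in $[N',2N')$, and apply the pair rule within each group. Then $N$ times the mean square error tends to $c_\infty(t)$.*

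PROOF. Since $\delta^{d/2}/\kappa\to0$, any choice of group sizes satisfies (6) with $\lambda=\infty$. So Theorem 8 holds uniformly over the groups. Given $\mathcal Y$, the errors of different groups are independent and centred. □

REMARK 1. In (11), one may replace $\Lambda_k(x,y)$ by $\exp(h(x)\cdot(Y_{t_{k+1}}-Y_{t_k})-\frac12|h(x)|^2\delta)$. This replaces $\xi_t$ by its Euler approximation, which converges to $\xi_t$ in $L^2(\tilde P)$. Since $\hat S_N$ is a contraction, (25) remains true when the error is measured from the corresponding time-discretized filter. A step of the pair rule then requires a nearest-neighbour search and $O(N)$ evaluations of $q$ and $h$.

**5. Growth of the error in time.** Let $\gamma(r)$ be the principal eigenvalue of $A+|h|^2-r\rho_*$ on $\mathbb T$. Let $\gamma_2$ be the principal eigenvalue of

$$\mathcal A=A_x+A_{x'}+h(x)\cdot h(x')\qquad\text{on }\mathbb T^2.$$

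We use the standard facts that these operators and their adjoints have positive principal eigenfunctions, and that their normalized semigroups converge uniformly to the corresponding rank-one projections (see [15]). In this section constants do not depend on $t$, and $\asymp$ means that the ratio is bounded above and below by positive constants.

THEOREM 11. *Suppose that $h$ is nonconstant and $\varphi>0$. There is a unique $r_*\in(0,\infty)$ with $\gamma(r_*)=\gamma_2$. For fixed $r$, as $t\to\infty$,*

$$\frac{c_r(t)}{\tilde E[p_t(\varphi)^2]}\asymp\begin{cases}e^{(\gamma(r)-\gamma_2)t},&0\le r<r_*,\\ t^2,&r=r_*,\\ t,&r_*<r\le\infty.\end{cases}$$

PROOF. Let $\chi^2$, with $\chi>0$, be a principal eigenfunction of $A+|h|^2$. Then $A\chi\le\frac12(\gamma(0)-|h|^2)\chi$, so

$$\mathcal A(\chi\otimes\chi)\le\big(\gamma(0)-\tfrac12|h(x)-h(x')|^2\big)\,\chi\otimes\chi.$$

Integrating against the positive eigenfunction of $\mathcal A^*$ gives $\gamma_2<\gamma(0)$. As $\rho_*>0$, the function $\gamma$ is continuous and strictly decreasing to $-\infty$. This gives $r_*$.

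For two fixed trajectories, the expectation over $Y$ of $\xi_s(V_1)\xi_s(V_2)$ is $\exp\int_0^sh(V_1)\cdot h(V_2)$. Consequently,

$$\tilde E[p_s(x)p_s(x')]=e^{s\mathcal A^*}(\rho_0\otimes\rho_0)(x,x'),$$

$$\Psi_\tau(x,x'):=\tilde E[\psi_{t-\tau}(x)\psi_{t-\tau}(x')]=e^{\tau\mathcal A}(\varphi\otimes\varphi)(x,x').$$

Thus $\tilde E[p_s(x)^2]\asymp e^{\gamma_2s}$ uniformly in $x$, and $\tilde E[p_t(\varphi)^2]\asymp e^{\gamma_2t}$. Since $\Gamma_{t-\tau}$ is the restriction of $\nabla_x\cdot\nabla_{x'}\Psi_\tau$ to the diagonal, parabolic regularity gives

$$\Psi_\tau(x,x)+\Gamma_{t-\tau}(x)\le Ce^{\gamma_2\tau}. \tag{26}$$

We also need a lower bound on $\Gamma$. By Poincaré's inequality,

$$\int\Gamma_{t-\tau}\,dx\ge C^{-1}\iint\big(\Psi_\tau(x,x)+\Psi_\tau(x',x')-2\Psi_\tau(x,x')\big)\,dx\,dx'.$$

The kernels $e^{-\gamma_2\tau}\Psi_\tau$ converge uniformly to a positive eigenfunction $\Psi$ of $\mathcal A$, which is a positive semidefinite kernel. If $\Psi(x,x)+\Psi(x',x')-2\Psi(x,x')$ vanished identically, the Cauchy–Schwarz inequality would force $\Psi$ to be constant. Then $h(x)\cdot h(x')$ would be constant, and so would $h$. Hence, for some $\tau_0$,

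$$\int\Gamma_{t-\tau}\,dx\ge C^{-1}e^{\gamma_2\tau},\qquad\tau\ge\tau_0. \tag{27}$$

Finally, $\int_0^\infty\sup|\rho_s-\rho_*|\,ds<\infty$. Replacing $\rho_s$ by $\rho_*$ in the potential of (7) therefore changes its propagator by a bounded factor. Duhamel's formula gives, uniformly in $x$,

$$\mu_s^r(x)\asymp e^{\gamma(r)s}+r\int_0^se^{\gamma(r)(s-u)+\gamma_2u}\,du,\qquad r<\infty,$$

while $\mu_s^\infty(x)\asymp e^{\gamma_2s}$. So $e^{-\gamma_2s}\mu_s^r$ is of order $e^{(\gamma(r)-\gamma_2)s}$, $1+s$ and $1$ in the three cases, respectively. Insert these estimates, together with (26) and (27), into (25). □

REMARK 2. Since $\tilde E[p_s(1)]=1$, the bound (26) also shows that the branching constants in (45) and (62) of [4] are $O(te^{\gamma_2t})$, the second for a fixed interbranching time. Under the hypotheses of Theorem 11, $c_\Theta(t)\asymp e^{\gamma(0)t}$ with $\gamma(0)>\gamma_2$. This confirms, in the present setting, the conjecture in the introduction of [4] that the Monte Carlo constant grows exponentially faster. For $r>r_*$, the averaging constant obeys the same bound $O(te^{\gamma_2t})$ with a fixed population.

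We end with the limits of these results. Theorem 11 concerns the constant obtained after letting $N\to\infty$, as do the constants in (3). It is not a bound uniform in time for fixed $N$. The algorithm requires the transition density. Its particles keep the prior law, so the factor $\tilde E[p_s^2]/\rho_s$ in $c_\infty$ is large when the filter concentrates where the prior is small. The proofs use the compactness of the torus through the lower bound on $\rho_s$.
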